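# Attainable Spectral Shapes of Check-Hybrid GLDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which functions occur as the weight spectral shape of a binary generalized low-density parity-check (GLDPC) ensemble with variable nodes (VNs) of a fixed degree and a hybrid check node (CN) set. The question is answered, up to uniform approximation, for normalized weights in $[0,1/2]$. The limiting shapes are characterized by explicit monotonicity conditions, correspond one-to-one to the probability measures on $[0,1]$, and can all be approached with Reed–Muller CNs. In particular, every continuous function on $[0,1/2]$ that vanishes at $0$ is a uniform limit of rescaled spectral shapes. In contrast, with one transitive CN type and positive design rate, the spectral shape is positive on exactly one interval and has its maximum at $1/2$. Two transitive CN types can already create arbitrarily many gaps. Finally, the known sufficient condition for symmetry of the spectral shape is shown to be necessary.

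## I. Introduction

The spectral shape $G(\alpha)$ of a code ensemble is the exponent of the expected number of codewords of normalized weight $\alpha$. Gallager introduced it for regular low-density parity-check (LDPC) codes [1], and it is a standard tool for Tanner codes [2] and their generalizations. Paolini, Flanagan, Chiani and Fossorier [3] obtained a compact formula for $G$ when the VNs have a common degree and the CNs are a mixture of linear block codes. Their formula leads from an ensemble to a curve. Here we ask which curves can arise.

The usual picture is a valley near the origin, followed by one hump with its peak at $1/2$. For regular LDPC codes, the most complete justification is that of Yang *et al.* [4, Theorem 5.6], which relies on the explicit enumerator of the single parity-check (SPC) code. For general component codes, the authors of [5] report between one and three stationary points in their examples. They conjecture, after their Theorem 3.4, that the point at half the block length is always a global maximum. Some hypothesis is needed for this, since the rate of an irregular LDPC code can exceed its design rate [6]. We know of no earlier description of the attainable curves, and of no proof of the usual picture for general transitive CNs.

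Theorem 1 determines the closure of the set of spectral shapes on $[0,1/2]$ for each VN degree. Theorem 2 deduces that, after vertical rescaling, this set approximates every continuous function vanishing at $0$.

We then locate the point at which this freedom appears. For positive design rate and one CN type that treats all its positions alike, such as a Hamming, BCH or Reed–Muller (RM) code, there is a single positive hump and the conjecture of [5] holds (Theorem 3). With two such types, the number of gaps is unbounded (Theorem 4). With enough Hamming CN types, arbitrarily many gaps also occur in almost every individual code (Theorem 5). Theorem 6 proves the converse of the symmetry theorem of [3].

The main external tools are the FKG inequality [7] and the fact that RM codes achieve capacity on the erasure channel [8].

## II. Preliminary Definitions

We use the ensemble of [3]. There are $n$ VNs, each a repetition code of length $q\ge2$, and a finite set $I_c$ of CN types. Type $t$ is a binary linear code $C_t$ with length $s_t$, dimension $k_t$, minimum distance $r_t\ge2$ and no identically zero position. It receives a rational fraction $\rho_t>0$ of the $qn$ edges, which are attached by a uniformly random permutation. The design rate is
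$$R=1-q\sum_{t}\rho_t(1-k_t/s_t).$$
Logarithms are natural, $h$ is the binary entropy function, and $\mathbf 1$ is the all-one word.

For a set $X$ of binary words, let $A_X(z)=\sum_{x\in X}z^{|x|}$. For a code $C$ of length $s$, let $P_C=s^{-1}\log A_C$. Put
$$P(z)=\sum_t\rho_tP_{C_t}(z),\qquad \mathsf f(z)=zP'(z).$$
By [3, Lemma 1], $\mathsf f$ has a positive derivative and maps $(0,\infty)$ onto an interval $(0,M)$. We have $\mathsf f(1)=1/2$ and $M\le1$, with $M=1$ exactly when every $C_t$ contains $\mathbf 1$.

Let $N_\ell$ count the codewords of weight $\ell$. By [3, Theorem 1], the spectral shape $G(\alpha)=\lim n^{-1}\log\mathbb E N_{\alpha n}$ is
$$G(\alpha)=q\inf_{z>0}\,[P(z)-\alpha\log z]-(q-1)h(\alpha).\tag{1}$$
This function is continuous on $[0,M]$, with $G(0)=0$ and $G(1/2)=R\log2$. For $0<\alpha<M$ the infimum is attained at $z=\mathsf f^{-1}(\alpha)$, so
$$G'(\alpha)=(q-1)\log\frac{\alpha}{1-\alpha}-q\log\mathsf f^{-1}(\alpha).\tag{2}$$
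If $M<1$, then $G'(\alpha)\to-\infty$ as $\alpha\to M$. If $M=1$, then $G(1-\alpha)=G(\alpha)$ by [3, Theorem 2].

The expectation $\mathbb EN_\ell$ equals $\binom n\ell/\binom{qn}{q\ell}$ times the coefficient of $z^{q\ell}$ in $e^{qnP(z)}$. The standard entropy bounds on binomial coefficients therefore give
$$\mathbb EN_\ell\le(qn+1)\,e^{nG(\ell/n)}\qquad(0\le\ell\le Mn).\tag{3}$$
As usual, $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$.

**Definition 1.** A *gap* is a maximal interval on which $G<0$, such that $G$ takes positive values both somewhere to its left and somewhere to its right.

Signs of $G$ can be studied without inverting $\mathsf f$. Set $p=q/(q-1)\in(1,2]$ and
$$P_0(z)=\frac1p\log(1+z^p),\qquad D=P-P_0,\qquad\zeta(\alpha)=\Big(\frac\alpha{1-\alpha}\Big)^{1/p}.$$
Note that $D(0)=0$ and $qD(1)=R\log 2$.

**Lemma 1.** *The following hold for every ensemble.*

1. *$G(\alpha)\le qD(\zeta(\alpha))$ for $0<\alpha<M$. In particular, $\alpha^*>0$ if $r_t>p$ for all $t$.*
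2. *If $\alpha=\mathsf f(z)$, then $G'(\alpha)$ and $D'(z)$ have the same sign. When they vanish, $G(\alpha)=qD(z)$.*
3. *Suppose that $R>0$, that $0<x_1<w_1<\dots<x_K<w_K<1$, and that $D(x_j)>0>D(w_j)$ for all $j$. Then $G$ has at least $K$ gaps in $(0,1/2)$.*

*Proof.* We have $P_0(\zeta)-\alpha\log\zeta=h(\alpha)/p$, so taking $z=\zeta$ in (1) gives the inequality in 1. If all $r_t>p$, then $D$ is negative near $0$, and hence so is $G$.

For 2, both $G'(\alpha)=q\log(\zeta/z)$ and $zD'(z)=\alpha-z^p/(1+z^p)$ have the sign of $\zeta-z$. When $\zeta=z$, the inequality in 1 is an equality.

For 3, the $2K$ points lie in distinct components of $\{D\ne0\}$, all contained in $(0,1)$. Each contains a stationary point of $D$ by Rolle's theorem. Apply 2 at these points, and use $G(1/2)>0$. ∎

The next lemma is a coset form of the Moore–Shannon inequality for reliability functions [9]. Its proof applies the covariance argument of [10] to a random-cluster measure. The resulting variance bound is also contained in [11]. The bound $y\le1$ is due to Sullivan [12], and the monotonicity of $y$ is an inequality of Griffiths type (see [13]).

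**Lemma 2.** *Let $C$ be any binary linear code, let $v\notin C$, and let $y=A_{C+v}/A_C$. For $0<z<1$ we have $0<y(z)<1$ and*
$$z(1-z)\,y'(z)\ge y(z)\,(1-y(z)).\tag{4}$$

*Proof.* Let $s$ be the length of $C$. For a set $S$ of positions, let $C_S$ be the subcode supported in $S$, and put
$$\pi(S)=z^{|S|}(1-z)^{s-|S|}\,|C_S|/A_C(z).$$
Summing $z^{|S|}(1-z)^{s-|S|}$ over the sets containing the support of a word $x$ gives $z^{|x|}$. Hence $\pi$ is a probability measure.

Let $\chi(S)=1$ if some word of $C+v$ is supported in $S$, and let $\chi(S)=0$ otherwise. The number of such words is $\chi(S)|C_S|$, so $y=\mathbb E_\pi\chi$. The function $\chi$ is increasing and nonconstant, and thus $0<y<1$.

We have $C_S+C_{S'}\subseteq C_{S\cup S'}$ and $C_S\cap C_{S'}=C_{S\cap S'}$. It follows that
$$\pi(S\cup S')\,\pi(S\cap S')\ge\pi(S)\,\pi(S').$$
Under this condition, the FKG inequality [7] states that increasing functions have nonnegative covariance. The function $|S|-\chi(S)$ is increasing, so
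$$z(1-z)y'=\operatorname{Cov}_\pi(\chi,|S|)\ge\operatorname{Cov}_\pi(\chi,\chi)=y(1-y).\qquad∎$$

Now let $C$ be a CN code of length $s$, and delete position $i$. The codewords with a zero at $i$ become a linear code. Those with a one at $i$ become a coset of that code, different from the code itself because $C$ has no word of weight one. Let $y_i$ be the corresponding ratio in Lemma 2. Counting ones position by position gives
$$zP_C'(z)=\frac1s\sum_{i=1}^s\frac{zy_i(z)}{1+zy_i(z)}.\tag{5}$$

## III. Characterization of the Spectral Shapes

**Definition 2.** Let $\mathcal Q$ be the set of functions $Q$ on $[0,1]$ with $Q(0)=0$ that are convex, nondecreasing and 1-Lipschitz as functions of $\tau=\log(1+z)$. For $\lambda\in[0,1]$ and a probability measure $\mu$ on $[0,1]$, put
$$B_\lambda(z)=\max\{0,\ \log(1+z)-\lambda\log2\},\qquad Q_\mu=\int B_\lambda\,\mathrm d\mu(\lambda).$$

The set $\mathcal Q$ is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Each member equals $Q_\mu$ for exactly one $\mu$: for $\lambda<1$, the value $\mu([0,\lambda])$ is its right slope at $\tau=\lambda\log 2$.

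**Lemma 3.** *For every ensemble, the restriction of $P$ to $[0,1]$ belongs to $\mathcal Q$.*

*Proof.* It suffices to consider one CN code. By (5),
$$\frac{\mathrm dP_C}{\mathrm d\tau}=\frac1s\sum_{i=1}^s\Big(1-\frac{1-y_i}{1+zy_i}\Big).$$
By Lemma 2, each summand lies in $(0,1)$ and increases on $0<z<1$. ∎

The weaker statement that $P_C/\tau$ is nondecreasing is equivalent to [14, Lemma 4].

The next lemma follows from [8] and work of Samorodnitsky and coauthors [15], [16]. A proof is included in the Appendix.

**Lemma 4.** *For each $\lambda\in(0,1)$ there is a sequence of RM codes $C$, with rates tending to $1-\lambda$ and minimum distances tending to infinity, along which $P_C\to B_\lambda$ uniformly on $[0,1]$.*

**Theorem 1 (Attainable spectral shapes).** *Fix $q\ge2$. Let $g$ be continuous on $[0,1/2]$, and put $\varphi=(g+(q-1)h)/q$. The following are equivalent.*

*(a) $g$ is a uniform limit on $[0,1/2]$ of spectral shapes of ensembles with VN degree $q$.*

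*(b) The same holds using only RM CNs of minimum distance at least $4$.*

*(c) For some probability measure $\mu$ on $[0,1]$,*
$$\varphi(\alpha)=\inf_{0<z\le1}[Q_\mu(z)-\alpha\log z]\qquad(0\le\alpha\le1/2).\tag{6}$$

*(d) $\varphi(0)=0$, and $\varphi$ is concave, nondecreasing and differentiable on $(0,1/2)$. Moreover,*
$$u(\alpha)=\alpha\big(1+e^{\varphi'(\alpha)}\big)$$
*is nondecreasing and at most $1$ on $(0,1/2)$.*

*The measure $\mu$ is determined by $g$, and every $\mu$ occurs.*

*Proof.* For $Q\in\mathcal Q$, write $Q^*$ for the right-hand side of (6) with $Q$ in place of $Q_\mu$. This function is finite, concave and upper semicontinuous on $[0,1/2]$, hence continuous. Thus every $\mu$ defines a continuous $g$. The map $Q\mapsto Q^*$ does not increase uniform distances. Since $\mathsf f(1)=1/2$, equation (1) reads
$$G=qP^*-(q-1)h\quad\text{on }[0,1/2].\tag{7}$$

Clearly (b) implies (a). If (a) holds, Lemma 3 and compactness give a subsequence of the functions $P$ converging to some $Q_\mu$, and (7) gives (c). If (c) holds, approximate $Q_\mu$ by a finite convex combination of functions $B_\lambda$, with $0<\lambda<1$ and rational coefficients. Use these coefficients as edge fractions and apply Lemma 4. This gives (b).

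*(c) implies (d).* Clearly $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Let $F_-(z)$ and $F_+(z)$ be the one-sided slopes of $Q_\mu$ with respect to $\tau$, and set $F_+(1)=1$. The function $Q_\mu$ is also convex in $\log z$, with slopes $F_\pm(z)z/(1+z)$. For $0<\alpha<1/2$ the infimum in (6) is attained, and $z$ attains it exactly when
$$F_-(z)\le\alpha(1+1/z)\le F_+(z).\tag{8}$$
The middle term strictly decreases in $z$, whereas $F_+(z)\le F_-(z')$ for $z<z'$. Hence the minimizer $z(\alpha)$ is unique, and $\varphi$ is differentiable with $\varphi'(\alpha)=-\log z(\alpha)$.

The middle term of (8) is therefore $u(\alpha)$, so $u\le1$. Let $\alpha<\alpha'$. Concavity gives $z(\alpha)\le z(\alpha')$. If these two values are equal, then plainly $u(\alpha)<u(\alpha')$. Otherwise
$$u(\alpha)\le F_+(z(\alpha))\le F_-(z(\alpha'))\le u(\alpha').$$

*(d) implies (c).* Define $Q(0)=0$ and
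$$Q(z)=\max_{0\le\alpha\le1/2}[\varphi(\alpha)+\alpha\log z]\qquad(0<z\le1).\tag{9}$$
This function is convex and Lipschitz in $\log z$. It is continuous at $0$ because $\varphi$ is continuous and $\varphi(0)=0$.

For $0<z<1$, let $a(z)$ be a maximizer in (9). Then $a$ is nondecreasing, and $\mathrm dQ/\mathrm d\tau=a(z)(1+1/z)$ almost everywhere. The bound $u\le1$ means that $\varphi'\le h'$, and $h'(1/2)=0$, so $a(z)<1/2$. If $a(z)>0$, then $\varphi'(a(z))=-\log z$, and the slope equals $u(a(z))$. If $a(z)=0$, the slope is zero. The slope is thus nondecreasing with values in $[0,1]$, and $Q\in\mathcal Q$.

For $0<\alpha<1/2$ we have $Q(z)-\alpha\log z\ge\varphi(\alpha)$, with equality at $z=e^{-\varphi'(\alpha)}\le1$. Hence $Q^*=\varphi$, including at the endpoints by continuity.

Finally, every $Q\in\mathcal Q$ is convex in $\log z$ with slopes in $[0,1/2]$. It is therefore recovered from $\varphi=Q^*$ by (9), which proves that $\mu$ is unique. ∎

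Thus, on $[0,1/2]$, any choice of CN codes can be imitated to any accuracy by a mixture of RM codes, in which $\mu$ is the distribution of the redundancy $1-k_t/s_t$ over the edges.

The zero function satisfies the inequalities in (d) strictly, so it can be perturbed freely.

**Theorem 2 (Universality).** *Let $q\ge2$ and $\varepsilon>0$, and let $g$ be continuous on $[0,1/2]$ with $g(0)=0$. For every sufficiently small $\eta>0$, there is an ensemble with VN degree $q$, RM CNs and $\alpha^*>0$ such that*
$$|G(\alpha)/\eta-g(\alpha)|<\varepsilon\qquad(0\le\alpha\le1/2).$$

*Proof.* Choose a $C^2$ function $g_1$, within $\varepsilon/2$ of $g$, that vanishes near $0$ and is constant near $1/2$. We check (d) for $\eta g_1$, that is, for $\varphi=h/p+\eta g_1/q$.

At $\eta=0$ we have $\varphi'>0$ and $\varphi''<0$ on $(0,1/2)$. Also $u=\alpha+\alpha^{1/q}(1-\alpha)^{1/p}$, which tends to $1$ at $1/2$ and satisfies
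$$u'=1+\frac1q\Big(\frac{1-\alpha}{\alpha}\Big)^{1/p}-\frac1p\Big(\frac{\alpha}{1-\alpha}\Big)^{1/q}>0.$$
For small $\eta$, these three strict inequalities persist on the support of $g_1'$, a compact subset of $(0,1/2)$. Outside it, $\varphi'$ and $u$ do not depend on $\eta$. So (d) holds.

By (b), some RM ensemble approximates $\eta g_1$ with error less than $\eta\varepsilon/2$. It has $\alpha^*>0$ by Lemma 1. ∎

In particular, the signs of $G$ at finitely many points of $(0,1/2]$ can be prescribed arbitrarily. The design rates of these ensembles are $O(\eta)$.

## IV. Gaps in the Weight Spectral Shape

We first relate the two halves of the weight range. For $0<w<1$, put
$$T(w)=\sum_t\frac{\rho_t}{s_t}\log\frac{A_{C_t+\mathbf 1}(w)}{A_{C_t}(w)}.$$
If $M=1$, then $T=0$. Otherwise Lemma 2 gives $T<0$ and $T'>0$. From $A_{C_t}(1/w)=w^{-s_t}A_{C_t+\mathbf 1}(w)$ we obtain
$$P(1/w)=P(w)-\log w+T(w),\qquad D(1/w)=D(w)+T(w).\tag{10}$$

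**Definition 3.** A code is *homogeneous* if, for each weight, the number of codewords of that weight with a one in position $i$ does not depend on $i$.

A code is *transitive* if its permutation group is transitive on the positions. Transitive codes, including all cyclic codes and RM codes, are homogeneous.

**Theorem 3 (One CN type).** *Consider an ensemble with $R>0$ and a single homogeneous CN type of minimum distance $r$.*

1. *There is $\alpha_0\in[0,1/2)$ such that $G'<0$ on $(0,\alpha_0)$ and $G'>0$ on $(\alpha_0,1/2)$. We have $\alpha_0=0$ exactly when $q=r=2$.*
2. *$G$ is negative at every stationary point in $(0,M)$ other than $1/2$.*
3. *The set $\{\alpha\in(0,M):G(\alpha)>0\}$ is an interval, on which $G$ strictly increases up to $1/2$ and strictly decreases afterwards.*

*In particular, $G$ has no gaps, and $1/2$ is its unique global maximizer.*

*Proof.* All the ratios $y_i$ in (5) equal one function $y$. Put $\theta=p-1=1/(q-1)$. For $0<z<1$, equation (5) shows that $D'(z)$ has the sign of $y(z)-z^\theta$, and hence the sign of
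$$\Delta(z)=\log\frac{y(z)}{1-y(z)}-\log\frac{z^\theta}{1-z^\theta}.$$
Since $0<\theta\le1$, we have $1-z^\theta\ge\theta(1-z)$. Together with (4), this gives
$$z\Delta'(z)\ge\frac1{1-z}-\frac{\theta}{1-z^\theta}\ge0.$$
Also, $\Delta$ is positive somewhere, because $D(1)>D(0)$. Being analytic and nondecreasing, it has at most one zero. Call this zero $z_0$, and set $z_0=0$ if there is none. Then
$$D'<0\ \text{ on }(0,z_0),\qquad D'>0\ \text{ on }(z_0,1).\tag{11}$$

As $z\to0$, we have $y(z)\sim\nu z^{r-1}$, where $\nu\ge1$ counts the weight-$r$ codewords through one position. If $q=r=2$, then $\Delta(0^+)=\log\nu\ge0$, so $z_0=0$. Otherwise $r-1>\theta$ and $\Delta(0^+)=-\infty$, so $z_0>0$. Lemma 1 now gives statement 1, with $\alpha_0=\mathsf f(z_0)$.

For statement 2, it suffices by Lemma 1 to show that $D<0$ at each stationary point $z\ne1$. For $z<1$ this follows from (11). Suppose that $z=1/w>1$. Differentiating (10) gives $D'(w)=-T'(w)\le0$. By (11), this forces $w\le z_0$, so $D(w)<0$. Hence $D(z)=D(w)+T(w)<0$.

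For statement 3, let $J$ be a component of the set in question. The function $G$ vanishes at the endpoints of $J$, except possibly at an endpoint $M<1$, near which it decreases. Its maximum over the closure of $J$ is therefore attained at a stationary point in $J$. By statement 2, that point is $1/2$. So $J$ is unique, and $G'$ has no other zero in $J$. ∎

If the CN code also contains $\mathbf 1$, there are thus exactly one or three stationary points. For transitive codes, the location of the maximum can alternatively be deduced from the weight bound of Rao and Sprumont [17].

**Corollary 1.** *Suppose that every CN type is homogeneous and has rate greater than $1-1/q$. Then $\max G=R\log2$, and with probability at least $1-1/n$ a code from the ensemble has dimension $Rn+O(\log n)$.*

*Proof.* By (10) and (11), each $P_{C_t}-P_0$ is maximized over $z>0$ at $z=1$. The same is then true of $D$, and Lemma 1 gives $G\le R\log2$. By (3), the expected code size is at most $(n+1)(qn+1)2^{Rn}$. Apply Markov's inequality, and recall that the dimension is always at least $Rn$. ∎

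The absence of gaps does not extend to such mixtures.

**Theorem 4 (Two CN types).** *For all $q\ge2$ and $K\ge1$, there is an ensemble with VN degree $q$, two transitive CN types, $R>0$ and $\alpha^*>0$, whose spectral shape has at least $K$ gaps in $(0,1/2)$.*

*Proof.* Fix $b>0$ with $\log_2(1+b)<1/q$. Call a code *admissible* if it has minimum distance at least $3$, has rate greater than $1-1/q$, and is invariant under a transitive permutation group whose order is a power of $2$. For such a code put $\Lambda=P_C/P_0$. This function is analytic on $(0,1)$ and tends to $0$ at $0$.

We show by induction on $K$ that there are an admissible code, a level $L>1$ and points $0=w_0<x_1<w_1<\dots<x_K<w_K=b$ with
$$\Lambda(x_j)>L>\Lambda(w_j)\qquad(1\le j\le K).\tag{12}$$

For $K=1$, note that $B_0(z)/P_0(z)\to\infty$ as $z\to0$. We can therefore choose $x_1$ and $L$ so that $B_0/P_0$ satisfies (12). The inequalities persist for $B_\lambda/P_0$ with small $\lambda\in(0,1/q)$, and then for a long RM code from Lemma 4. This code is admissible, since RM codes are invariant under translations of their binary evaluation space.

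Suppose now that (12) holds for $C$, with group $\Gamma$. We split the lowest peak of $\Lambda$ in two.

*Choice of the peak.* Replace each $x_j$ by a maximizer of $\Lambda$ on $[w_{j-1},w_j]$, which is an interior point. Let $x=x_j$ be one of these points with the least value of $\Lambda$. Then $\Lambda'(x)=0$, and by analyticity $\Lambda<\Lambda(x)$ in a punctured neighborhood of $x$.

*Choice of a coset.* The group $\Gamma$ permutes the nonzero cosets of $C$. Their number is odd, and every orbit size is a power of $2$, so some nonzero coset $C+v$ is fixed.

Replace $C$ by the direct sum of $2^a$ copies, $v$ by $(v,\dots,v)$, and $\Gamma$ by its product with the cyclic shifts of the copies. This preserves admissibility, the function $\Lambda$ and the invariance of the coset. Take $a$ so large that the coset has minimum weight at least $3$ and the new length $s$ satisfies
$$\Lambda(w_i)+\frac{\log2}{sP_0(x)}<L\qquad(1\le i\le K).\tag{13}$$
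From now on $s$ is fixed, and $y=A_{C+v}/A_C$.

*The new code.* For an RM code $U$ of length $m$, let
$$\widetilde C=\{(c_1+e_1v,\dots,c_m+e_mv):\ c_1,\dots,c_m\in C,\ e\in U\}.$$
This linear code has minimum distance at least $3$ and rate at least that of $C$. It is invariant under $\Gamma$ acting on all blocks simultaneously, and under the translation group of $U$ permuting the blocks. Hence it is admissible. Its enumerator is $A_C(z)^mA_U(y(z))$, so
$$P_{\widetilde C}(z)=P_C(z)+\frac1sP_U(y(z)).$$
Given $w\in(x,w_j)$, let $U$ run through the sequence of Lemma 4 with $\lambda=\log_2(1+y(w))\in(0,1)$. Then $P_{\widetilde C}/P_0$ converges pointwise on $(0,1)$ to
$$\widetilde\Lambda(z)=\Lambda(z)+\frac{1}{sP_0(z)}\max\Big\{0,\ \log\frac{1+y(z)}{1+y(w)}\Big\}.$$
We have $\widetilde\Lambda\ge\Lambda$, with equality on $(0,w]$ because $y$ increases. By (13), $\widetilde\Lambda(w_i)<L$ for $1\le i\le K$.

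*Choice of $w$.* The right derivative of $\widetilde\Lambda$ at $w$ is
$$\Lambda'(w)+\frac{y'(w)}{s\,(1+y(w))\,P_0(w)}.$$
As $w\downarrow x$, the first term tends to zero, and the second has a positive limit by Lemma 2. Choose $w$ so that this derivative is positive and $L<\Lambda(w)<\Lambda(x)$. Then some $x'\in(w,w_j)$ has $\widetilde\Lambda(x')>\Lambda(w)$. Also $\widetilde\Lambda(x_i)\ge\Lambda(x)>\Lambda(w)$ for all $i$.

Insert $w$ and $x'$ between $x_j$ and $w_j$, and take a new level slightly above $\Lambda(w)$. Then $\widetilde\Lambda$ satisfies (12) with $K+1$ peaks. These finitely many strict inequalities also hold for $P_{\widetilde C}/P_0$ when $U$ is long enough. This completes the induction.

Finally, take $C_1$ satisfying (12), with $L$ rational, and put $\rho_1=1/L$ and $\rho_2=1-1/L$. Let $C_2$ be a long RM code from Lemma 4 with $\lambda=\log_2(1+b)$. Then
$$D=(\Lambda/L-1)P_0+\rho_2P_{C_2},$$
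and the last term can be made arbitrarily small on $[0,b]$. Hence $D(x_j)>0>D(w_j)$ for all $j$. Both codes have rate greater than $1-1/q$, so $R>0$. Lemma 1 gives $\alpha^*>0$ and at least $K$ gaps. ∎

A positive value of $G$ does not by itself show that a typical code has words of the corresponding weight. A different construction, using more CN types, gives separate bands of weights in individual codes.

**Theorem 5 (Gaps in individual codes).** *For all $q\ge2$ and $K\ge1$, there are an ensemble with VN degree $q$, $K$ types of Hamming CNs, $R>0$ and $\alpha^*>0$, and numbers $1/2>a_1>\dots>a_K>0$ and $\delta>0$, such that with probability tending to one:*

1. *no codeword has normalized weight within $\delta$ of any $a_j$;*
2. *each of $(a_K,a_{K-1}),\dots,(a_2,a_1),(a_1,1]$ contains the normalized weights of at least $e^{\delta n}$ codewords.*

*Proof.* For types $1,\dots,K$, put $\sigma_j=\sum_{t\ge j}\rho_t$, with $\sigma_{K+1}=0$, and
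$$d_j=\sigma_j^q-q\sum_{t\ge j}\rho_t(1-k_t/s_t).$$
We arrange inductively that, for $1\le j\le K$,
$$G(a_j)<0,\qquad\sigma_{j+1}^q<a_j<d_j/2.\tag{14}$$
These conditions imply the ordering of the $a_j$ and $R=d_1>0$. Every mixture of Hamming CNs has $\alpha^*>0$ by Lemma 1. For $K=1$, it therefore suffices to take a long Hamming code and a small $a_1$.

To add a type, give it an edge fraction $\varepsilon$ and multiply the old fractions by $1-\varepsilon$. Uniformly in the new code, the old $\sigma_j$ and $d_j$ change by $O(\varepsilon)$. By (7), $G$ changes by at most $q\varepsilon\log2$ on $[0,1/2]$. So (14) persists for $j\le K$ if $\varepsilon$ is a small rational number. Next take the new Hamming code long enough that $d_{K+1}>0$, and then take $a_{K+1}$ small.

Statement 1 follows from (3), (14) and Markov's inequality. For statement 2, consider the VNs whose edges all lead to types $t\ge j$. By Chebyshev's inequality, there are $(\sigma_j^q+o(1))n$ of them with probability tending to one. Words supported on these VNs are constrained only by CNs of those types. The codewords among them thus form a subcode of dimension at least $(d_j-o(1))n$.

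By considering an information set, at least half the words of any binary linear code have weight at least half its dimension. We obtain exponentially many codewords with normalized weights between $d_j/2-o(1)$ and $\sigma_j^q+o(1)$. By (14), these lie in the required interval. ∎

## V. Symmetry of the Weight Spectral Shape

In [3], a sufficient condition for symmetry is accompanied by a weaker necessary condition on $M$. The sufficient condition is in fact exact.

**Theorem 6 (Necessary and sufficient condition for symmetry).** *For any ensemble of Section II, the following are equivalent.*

*(a) Every CN code contains $\mathbf 1$.*

*(b) $G(M-\alpha)=G(\alpha)$ for all $\alpha\in(0,M)$.*

*(c) $G(1-\alpha)=G(\alpha)$ for some $\alpha\in(1-M,1/2)$.*

*When they fail, $G(\alpha)-G(1-\alpha)$ is positive and strictly decreasing on $(1-M,1/2)$.*

*Proof.* By [3, Theorem 2], (a) implies (b) and (c). Suppose that (a) fails, so that $M<1$.

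Differentiating (10) gives $\mathsf f(w)+\mathsf f(1/w)=1-wT'(w)<1$ for $0<w<1$. For $\alpha\in(1-M,1/2)$, taking $w=\mathsf f^{-1}(\alpha)$ yields $\mathsf f^{-1}(1-\alpha)>1/w$. By (2),
$$G'(\alpha)+G'(1-\alpha)=-q\log\big[\mathsf f^{-1}(\alpha)\,\mathsf f^{-1}(1-\alpha)\big]<0.$$
The difference $G(\alpha)-G(1-\alpha)$ vanishes at $1/2$. This proves the last assertion and excludes (c).

Since $G'\to-\infty$ at $M$, condition (b) would force $G(\alpha)/\alpha\to+\infty$ as $\alpha\to0$. However, Lemma 1 and $r_t\ge2\ge p$ give $G(\alpha)\le qP(\zeta(\alpha))=O(\alpha^{2/p})=O(\alpha)$. ∎

## VI. Examples

**Example 1 (The measure of an SPC code).** For SPC CNs of length $s$, we have $A_C(z)=[(1+z)^s+(1-z)^s]/2$. The measure in Theorem 1 is given by
$$\mu([0,\lambda])=\frac{1-\xi^{s-1}}{1+\xi^s},\qquad\xi=2^{1-\lambda}-1.$$
Mixtures of long RM CNs whose redundancy distributions approach $\mu$ reproduce, in the limit, the spectral shape of the $(q,s)$-regular LDPC ensemble on $[0,1/2]$.

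**Example 2 (An LDPC ensemble with a gap).** Let $q=3$, with SPC CNs of lengths $3$ and $300$ and edge fractions $0.9$ and $0.1$. Then $R=0.099$ and
$$D(z)=0.3\log(1+3z^2)+\frac1{3000}\log\frac{(1+z)^{300}+(1-z)^{300}}2-\frac23\log(1+z^{3/2}).$$
We find $D(0.01)\approx1.9\times10^{-4}$ and $D(0.1)\approx-2.6\times10^{-3}$. By Lemma 1, $\alpha^*>0$ and $G$ becomes negative again between $\alpha^*$ and $1/2$.

**Example 3 (A displaced maximum).** Let $q=3$, with SPC CNs of lengths $2$ and $100$ and edge fractions $0.65$ and $0.35$. Then $R=0.0145$, and $D(0.2)\approx0.0170$ exceeds $D(1)\approx0.0034$. Applying Lemma 1 at the maximizer of $D$ on $[0,1]$ gives $\max G>0.05$, whereas $G(1/2)\approx0.01$. The rate condition in Corollary 1 therefore cannot be replaced by $R>0$.

## VII. Conclusion

For binary check-hybrid GLDPC ensembles of any fixed VN degree, the uniform limits of weight spectral shapes on $[0,1/2]$ have been determined. At positive design rate, one homogeneous CN type forces a single positive hump, while two transitive types allow arbitrarily many gaps. Symmetry holds exactly when all CN codes contain the all-one word.

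The characterization does not cover weights above $1/2$ in asymmetric ensembles. Stopping set spectra are also not covered, since Lemma 2 uses the additive structure of the codewords.

## Appendix: Proof of Lemma 4

Let $0<z<1$ and $\epsilon=\log_2(1+z)$. Let $S$ contain each position independently with probability $\epsilon$. We use the following inequality, valid for every binary linear code (see [15], [16]):
$$\log A_C(z)\le\mathbb E\log|C_S|.\tag{15}$$

To verify it, give each position its own variable $z_i\in[0,1]$. As a function of one $z_i$, the enumerator has the form $a(1+z_iy)$ with $a\ge1$ and $0\le y\le1$. The bound on $y$ follows from the representation in the proof of Lemma 2, with position-dependent variables.

The function $x\mapsto\log(1-z+ze^x)$ is convex and agrees with $\epsilon x$ at $x=0$ and $x=\log2$. Hence $\log(1+zy)\le\epsilon\log(1+y)$. Replacing $z_i=z$ by an independent Bernoulli($\epsilon$) variable therefore cannot decrease the expected logarithm of the enumerator. Doing so at every position gives (15).

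By the central limit theorem, there are RM codes of length $s=2^m$ and order $m/2+O(\sqrt m)$ whose rates tend to $1-\lambda$. Their minimum distances tend to infinity. By [8], their bit erasure probability under bitwise maximum a posteriori decoding tends to zero at every channel erasure probability $\epsilon<\lambda$.

When $S$ is erased, the unrecovered positions form the support of $C_S$, whose size is at least $\dim C_S$. So (15) gives $P_C(z)\to0$ whenever $\log_2(1+z)<\lambda$.

By Lemma 3, every subsequential uniform limit of $P_C$ belongs to $\mathcal Q$. It vanishes for $\tau\le\lambda\log2$ and equals $(1-\lambda)\log2$ at $\tau=\log2$. Since its slope is at most one, it must be $B_\lambda$. Compactness of $\mathcal Q$ completes the proof. ∎
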